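# Full Efficiency of the Projection Median with Modified MAD for Normal Data of Dimension Proportional to Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The projection median is the affine equivariant location estimator determined by the median and the median absolute deviation (MAD) of all univariate projections of the data. For $n$ observations in dimension $d$, it is used with the modified MAD of Tyler (1994) and Gather and Hilker (1997), whose index is $k=d$ or $d-1$. Serfling and Mazumder (2009) developed large sample theory for the modified MAD with $k$ fixed and left open the sparse case, in which $d$ and $k$ grow with $n$. We treat normal data with unknown covariance matrix and $d/n\to\gamma\in(0,1)$. An exponential probability inequality shows that the Mahalanobis distance between the projection median and the sample mean tends to zero almost surely. The projection median still recovers the mean of the original sample after $o(n)$ observations are replaced arbitrarily, and its error stays bounded for any fixed fraction of replacements below $(1-\gamma)/2$. For uncontaminated data, its covariance matrix is asymptotic to the Cramér–Rao bound, and any fixed number of its linear functionals are jointly asymptotically normal. The equivalence with the mean, efficiency and normality hold also for Tukey's halfspace median.

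*AMS 2020 Subject Classification:* Primary 62G35; Secondary 62H12, 60E15.

*Key words and phrases:* Modified median absolute deviation; Projection median; Halfspace median; Sparse data; Exponential probability inequality; Asymptotic efficiency.

## 1 Introduction

For normal data, the univariate median has asymptotic efficiency $2/\pi$. The projection median is assembled from univariate medians and MADs and is governed by the least favorable projections. It might therefore be expected to do worse, especially when there are few observations per dimension. We prove that for normal data with dimension proportional to sample size it loses nothing asymptotically: it is equivalent to the sample mean. This includes the sparse range $d<n\le 2d$, with $d/n$ bounded away from 1.

For $z\in\mathbb R^n$, let $\mathrm{Med}(z)$ be the usual median of the coordinates, and let $W_{1:n}\le\dots\le W_{n:n}$ be the ordered values of $|z_i-\mathrm{Med}(z)|$. For $1\le k\le n-1$, the *modified MAD* is

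$$\mathrm{MAD}^{(k)}(z)=\tfrac12\Big(W_{\lfloor\frac{n+k}2\rfloor:n}+W_{\lfloor\frac{n+k+1}2\rfloor:n}\Big).$$

The usual MAD is the case $k=1$. Put $h=\lfloor(n+k)/2\rfloor$, so that $h\ge\lceil n/2\rceil$ and $W_{h:n}\le \mathrm{MAD}^{(k)}(z)\le W_{h+1:n}$.

Let $X$ be the $n\times d$ matrix with rows $X_1,\dots,X_n$. A *projection median* of $X$ (Tyler, 1994, Zuo, 2003) is any minimizer of the convex function

$$O(\theta,X)=\sup_{u\ne0}\frac{|u\cdot\theta-\mathrm{Med}(Xu)|}{\mathrm{MAD}^{(k)}(Xu)}. \tag{1}$$

A *halfspace median* (Tukey, 1975, Donoho and Gasko, 1992) is any maximizer of

$$\mathrm{HD}(\theta,X)=\min_{u\neq0}\#\{i: u\cdot X_i\le u\cdot\theta\}, \tag{2}$$

a function whose upper level sets are convex. Both notions are affine equivariant. Since any $d$ points lie on a hyperplane, the usual MAD vanishes in some direction once $d>n/2$. The choices $k=d$ and $k=d-1$ remove this defect and optimize the breakdown point of $(\mathrm{Med},\mathrm{MAD}^{(k)})$ over projections (Tyler, 1994, Gather and Hilker, 1997).

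Serfling and Mazumder (2009) proved an exponential inequality, strong consistency and asymptotic normality for $\mathrm{MAD}^{(k)}$ with $k$ fixed. They noted that this excludes sparse data, where the modification is indispensable, and that the behavior of the modified MAD over all projections also remained to be studied. We take up the two matters together, for normal data, and determine what they imply for the resulting estimator. Throughout, $X_1,\dots,X_n$ are independent $N_d(\mu,\Sigma)$ with $\Sigma$ nonsingular, $\bar X$ is their mean, and $\|x\|_\Sigma=|\Sigma^{-1/2}x|$. Our condition on the dimensions is that, for some fixed $\tau\in(0,1/4]$,

$$d\ge\tau n,\qquad h-d\ge\tau n,\qquad n-h\ge\tau n. \tag{3}$$

If $d/n\to\gamma$, then (3) eventually holds for $k=d$ or $d-1$ whenever $0<\gamma<1$. For the usual MAD it holds whenever $0<\gamma<1/2$.

For fixed $d$, the limit laws of the two medians are described by minimax problems for Gaussian processes (Bai and He, 1999, Massé, 2002, Zuo, 2003). For growing $d$, errors of order $\sqrt{d/n}$ were established by Chen, Gao and Ren (2018) and Depersin and Lecué (2023); see also Minsker and Shen (2024). These bounds do not identify the leading constant, and they require $d/n$ to be small. Efficiency is known to increase with dimension for the spatial median (Brown, 1983), which is not affine equivariant, and for common S-estimators, whose resistance to outliers deteriorates as it does so (Rocke, 1996). The projection median, by contrast, has a maximum bias that does not grow with dimension (Adrover and Yohai, 2002). Exact asymptotics with $d$ proportional to $n$ have been developed for convex M-estimators (El Karoui et al., 2013), but the optimization over $u$ in (1) and (2) is not convex.

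Under (3) the usual empirical process approach is unavailable. The empirical distributions of the projections do not converge uniformly to the normal law (Bickel, Kur and Nadler, 2018), and some of them have atoms of mass $d/n$. We argue geometrically instead. We show that a least favorable projection can be replaced by one that leans by an amount $t$ toward any prescribed direction, at a cost much smaller than $t$. It follows that every displacement of fixed length from $\bar X$ worsens the criterion.

Two facts make this tilting possible. First, at most about $d$ observations lie near the order statistics that matter, and a nearly square Gaussian matrix has many small singular values. A projection can therefore be moved while those observations stay almost fixed. A similar mechanism appears in the physics of jamming (Franz et al., 2015). Second, after centering, nearly optimal directions occur in large, nearly orthogonal families. To prove this we adapt the disorder chaos method of Chatterjee (2009), with permutation symmetry and centering playing the role of the absence of an external field. We then use the multiple-replica concentration idea of Subag (2018), as Huang and Sellke (2023) did for spin glasses.

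For either median $\hat\theta$, under (3), we obtain the following results:

$$\|\hat\theta-\bar X\|_\Sigma\to0\ \textit{ almost surely, even if } \hat\theta \textit{ is computed after } o(n) \textit{ replacements}, \tag{4}$$

$$\textit{without replacements, } \hat\theta \textit{ is asymptotically normal and } \mathrm{Cov}(\hat\theta)=(1+o(1))\,\Sigma/n. \tag{5}$$

The proofs use normality and give no useful rate of convergence in (4). They do not cover $d/n\to0$ or $d/n\to1$.

Section 2 states the exponential inequality behind (4) and derives it from two propositions, which are proved in Sections 3–5. Section 6 establishes (5).

## 2 Exponential Probability Inequality for the Two Medians, and Almost Sure Convergence

Let $\mathcal N_m(X)$ be the set of matrices that differ from $X$ in at most $m$ rows.

**Theorem 1** *For each $\tau\in(0,1/4]$ and $r>0$, there are $c>0$ and $n_0$ such that the following holds for normal samples with $n\ge n_0$ satisfying (3). With probability at least $1-e^{-cn}$, every $X^*\in\mathcal N_{cn}(X)$ has a projection median, and every projection median and every halfspace median $\hat\theta$ of every such $X^*$ satisfies*

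$$\|\hat\theta-\bar X\|_\Sigma\le r .$$

Let $Z$ be the standard Gaussian matrix with rows $\Sigma^{-1/2}(X_i-\mu)$. Let $Y$ be obtained by subtracting the mean row $\bar Z$ from each row of $Z$. By equivariance, it suffices to show that the medians of the matrices $Y^*\in\mathcal N_{cn}(Y)$ have Euclidean norm at most $r$.

The proof rests on two results. The first controls the modified MAD over all projections.

**Proposition 2** *Suppose that $d\ge\tau n$ and $0\le m\le\min\{h-d,\,n-h\}-\tau n$. There are $K_0$, $c>0$ and $n_0$, depending only on $\tau$, such that for $n\ge n_0$, with probability at least $1-e^{-cn}$, the following hold for all $Y^*\in\mathcal N_m(Y)$ and all unit vectors $u$:*

*(i) $|\mathrm{Med}(Y^*u)|\le K_0$ and $1/K_0\le\mathrm{MAD}^{(k)}(Y^*u)\le K_0$;*

*(ii) $Y^*$ has a projection median, and all its projection medians have norm at most $K_0+K_0^3$;*

*(iii) at least $n/K_0$ coordinates of $Yu$ are negative.*

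For $k=d$ or $d-1$ and $d/n\to\gamma\in(0,1)$, part (ii) bounds the Mahalanobis error by a constant for every fixed fraction of replacements below $(1-\gamma)/2$.

The second result is the tilting property. A *$\tau$-pattern* consists of three closed intervals $C_1,C_2,C_3$, possibly unbounded, with a common point in $[-1/\tau,1/\tau]$, together with three integers $N_1,N_2,N_3\le(1-\tau)n$. A vector in $\mathbb R^n$ *fits* the pattern if at least $N_l$ of its coordinates lie in $C_l$, for $l=1,2,3$. We consider only families of patterns for which the vectors fitting some member form a Borel set. In our applications this set is closed.

**Proposition 3** *For each $\tau\in(0,1/4]$ and $\varepsilon>0$, there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $\tau n\le d\le(1-\tau)n$, and let $\mathcal P$ be a nonrandom family of $\tau$-patterns such that*

$$P(Yu\text{ fits a pattern in }\mathcal P\text{ for some unit vector }u)\ge e^{-cn}. \tag{6}$$

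*Then, with probability at least $1-e^{-cn}$, for every unit vector $\omega$ there are a vector $u$ with $t:=u\cdot\omega>0$ and a pattern in $\mathcal P$ such that*

$$\#\{i:\mathrm{dist}((Yu)_i,C_l)\le\varepsilon t\}\ge N_l+cn,\qquad l=1,2,3. \tag{7}$$

The proposition remains true when $c$ is decreased.

**Corollary 4** Strong convergence. *Consider normal samples satisfying (3), with $d/n\to\gamma$, and let $m_n=o(n)$. Let $\hat\theta$ be any projection median or halfspace median of any member of $\mathcal N_{m_n}(X)$. Then $\|\hat\theta-\bar X\|_\Sigma\to0$ and $\|\hat\theta-\mu\|_\Sigma^2\to\gamma$ almost surely.*

**Proof of Corollary 4.** The first limit follows from Theorem 1 and the Borel–Cantelli lemma. The second follows because $n\|\bar X-\mu\|_\Sigma^2$ is $\chi^2_d$, whose relative deviations from $d$ have exponentially small probability. □

**Proof of Theorem 1.** Apply Proposition 2 with $\tau/2$ in place of $\tau$ and with $\lfloor\tau n/2\rfloor$ replacements. Call the resulting event $\Omega_0$. Apply Proposition 3 with $\min\{\tau,1/K_0\}$ in place of $\tau$ and with

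$$\varepsilon=r/(2+2K_0^2).$$

Call its constant $c_1$, decreased so that $c_1\le\tau$ and $P(\Omega_0^c)<e^{-c_1n}$. Put $m=\lfloor c_1n/3\rfloor$, and let $n$ be large.

*(i) The projection median.* To each $(\nu,\zeta)\in[-K_0,K_0]\times[1/K_0,K_0]$ attach the pattern

$$C_1=[\nu,\infty),\quad C_2=(-\infty,\nu],\quad C_3=[\nu-\zeta,\nu+\zeta],$$

$$N_1=N_2=\lceil n/2\rceil-m,\quad N_3=h-m.$$

Let $S$ be the largest ratio $\nu/\zeta$ among these patterns that are fitted by $Yu$ for some unit $u$. The maximum is attained by compactness, and we set $S=-\infty$ if no pattern is fitted.

On $\Omega_0$, for $Y^*\in\mathcal N_m(Y)$, the vector $Yu$ fits the pattern with $\nu=\mathrm{Med}(Y^*u)$ and $\zeta=\mathrm{MAD}^{(k)}(Y^*u)$. Using both $u$ and $-u$, we obtain

$$0\le O(0,Y^*)\le S.$$

Let $a=\sup\{x:P(S\ge x)\ge e^{-c_1n}\}$. Then $0\le a\le K_0^2$ and

$$P(S\ge a)\ge e^{-c_1n}\ge P(S>a).$$

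Thus the family of patterns with $\nu\ge a\zeta$ satisfies (6).

Suppose that $\Omega_0$, the event $S\le a$, and the conclusion of Proposition 3 all hold. Given $\omega$, take $u$, $t$ and $(\nu,\zeta)$ as in (7). Since $c_1n-2m\ge1$, for every $Y^*\in\mathcal N_m(Y)$ the vector $Y^*u$ has

- at least $n/2+1$ coordinates that are $\ge\nu-\varepsilon t$,
- at least $n/2+1$ coordinates that are $\le\nu+\varepsilon t$,
- at least $h+1$ coordinates within $\zeta+\varepsilon t$ of $\nu$.

Hence $|\mathrm{Med}(Y^*u)-\nu|\le\varepsilon t$ and $\mathrm{MAD}^{(k)}(Y^*u)\le\zeta+2\varepsilon t$. Because $r>(1+2a)\varepsilon$,

$$O(-r\omega,Y^*)\ge\frac{\nu-\varepsilon t+rt}{\zeta+2\varepsilon t}>a\ge O(0,Y^*).$$

This holds for every $\omega$. By convexity, all minimizers of $O(\cdot,Y^*)$ have norm less than $r$.

*(ii) The halfspace median.* Now let $S=\max_{|u|=1}\#\{i:(Yu)_i\ge0\}$, and let $N$ be the largest integer with $P(S\ge N)\ge e^{-c_1n}$. Proposition 2(iii) gives $N\le(1-1/K_0)n$. The single pattern with all $C_l=[0,\infty)$ and all $N_l=N$ satisfies (6).

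On the event $S\le N$ we have $\mathrm{HD}(0,Y^*)\ge n-N-m$. If (7) holds, then at least $N+c_1n-m$ coordinates of $Y^*u$ are at least $-\varepsilon t$, which exceeds $u\cdot(-r\omega)$. Therefore

$$\mathrm{HD}(-r\omega,Y^*)\le n-N-c_1n+m<\mathrm{HD}(0,Y^*).$$

Since the upper level sets are convex, all maximizers have norm less than $r$.

The exceptional events in (i) and (ii) have total probability at most $5e^{-c_1n}$. The theorem follows with $c=c_1/3$. □

## 3 Uniform Bounds for the Projected Median and Modified MAD

We write $|\cdot|$ for the Euclidean norm and $\|z\|=|z|/\sqrt n$ for $z\in\mathbb R^n$. The vector $1_Iz$ agrees with $z$ on $I$ and vanishes elsewhere. The letter $K$ denotes constants that **depend only on $\tau$** and may change from line to line.

Three standard facts are used repeatedly (see Davidson and Szarek, 2001, for the first two).

- A $\Lambda$-Lipschitz function of a standard Gaussian vector has variance at most $\Lambda^2$. Each one-sided deviation of size $s$ from its mean, or from its median, has probability at most $\exp(-s^2/(2\Lambda^2))$.
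- The singular values of an $n\times p$ standard Gaussian matrix, $p\le n$, lie between $\sqrt n-\sqrt p-s$ and $\sqrt n+\sqrt p+s$. Each bound fails with probability at most $e^{-s^2/2}$.
- For $0<s\le1$, the unit sphere of $\mathbb R^p$ has an $s$-net with at most $(3/s)^p$ points.

**Lemma 5** *Let $\tau n\le d\le(1-\tau)n$ and $0<\delta\le1/8$. There are $\eta\in(0,1]$, $c>0$ and $n_0$, depending only on $\tau$ and $\delta$, such that for $n\ge n_0$ the following hold with probability at least $1-e^{-cn}$.*

*(a) $|u|/K\le\|Yu\|\le\|Zu\|\le3|u|$ for all $u$.*

*(b) For every $y\in\mathbb R^n$ there is $v\in\mathbb R^d$ with $|v|\le K\|y\|$ and $\max_i|(Yv)_i-y_i|\le K\|y\|$.*

*(c) For every unit $u$ and every set $T$ of at most six real numbers, fewer than $(1+\delta)d$ coordinates of $Yu$ lie within $\eta$ of $T$.*

*(d) For every index set $I$ with at most $(1+\delta)d$ elements, there is a subspace of $\mathbb R^d$ of dimension at least $2\delta d$ on which $\|1_IYv\|\le16\delta|v|$.*

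Part (b) is a form of the theorem of Kashin (1977). It turns a change that is small in mean square into an error that is small in every coordinate.

**Proof of Proposition 2.** Use Lemma 5 with $\delta=\tau/2$. By (a), at most $\tau n/2$ coordinates of $Yu$ exceed $b=\sqrt{18/\tau}$ in modulus. So at least $h+1$ coordinates of $Y^*u$ lie in $[-b,b]$. This gives $|\mathrm{Med}(Y^*u)|\le b$ and $\mathrm{MAD}^{(k)}(Y^*u)\le2b$. If $\mathrm{MAD}^{(k)}(Y^*u)\le\eta$, then at least $h-m\ge d+\tau n$ coordinates of $Yu$ lie within $\eta$ of one point, contrary to (c). This proves (i).

By (i), $O(\cdot,Y^*)$ is continuous and tends to infinity at infinity, so it has a minimizer. For any minimizer $\hat\theta\ne0$, taking $u=\hat\theta/|\hat\theta|$ in (1) gives

$$|\hat\theta|\le|\mathrm{Med}(Y^*u)|+O(0,Y^*)\,\mathrm{MAD}^{(k)}(Y^*u), \tag{8}$$

which proves (ii).

By (c), at least $\tau n/2$ coordinates of $Yu$ exceed $\eta$ in modulus. The coordinates sum to zero, so the moduli of the negative ones sum to at least $\eta\tau n/4$. By (a) and the Cauchy–Schwarz inequality, there are at least $(\eta\tau/12)^2n$ of them. This proves (iii). □

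**Proof of Lemma 5.** (a) The singular values of $Y$ are distributed as those of an $(n-1)\times d$ standard Gaussian matrix, so the second fact above applies.

(b) Let $U$ be the set of unit vectors $x\in\mathbb R^n$ with $\sum|x_i|\le a\sqrt n$. For a standard Gaussian vector $g$ and any $b>0$,

$$E\max_{x\in U}g\cdot x\le ab\sqrt n+\big(nE(|g_1|-b)_+^2\big)^{1/2}.$$

Choose $b$ and then $a$, depending only on $\tau$, to make this at most $\sqrt{\tau n}/4$. The inequality of Gordon (1988) states that

$$E\min_{x\in U}|Z^Tx|\ge\sqrt{d-1}-E\max_{x\in U}g\cdot x.$$

By concentration, $\min_U|Z^Tx|\ge\sqrt{\tau n}/2$ outside an event of exponentially small probability. Then

$$K|Z^Tx|+K\sum_i|x_i|\ge\sqrt n\qquad\text{for every unit }x\in\mathbb R^n.$$

The left side is the support function of the compact convex set $\{Zv+w:|v|\le K,\ \max_i|w_i|\le K\}$. This set therefore contains every $y$ with $\|y\|\le1$. The coordinates of $Yv$ and $Zv$ differ by $|\bar Z\cdot v|\le3|v|$, so (b) follows.

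(c) Translating $T$, we may replace $Y$ by $Z$. We claim that for $B\ge3$, $0<\eta\le1$ and $d<N\le n$,

$$P\big(\|Z\|_{\rm op}\le B\sqrt n,\text{ and for some }u,T,\ N\text{ coordinates of }Zu\text{ lie within }\eta\text{ of }T\big)\le(KB)^n\eta^{N-d-6}. \tag{9}$$

On this event we may take $T\subset[-B\sqrt n,B\sqrt n]$. Round $T$ toward zero to multiples of $\eta$, and replace $u$ by a nearest point $u_0$ of an $(\eta/B)$-net. There are at most $(3B\sqrt n/\eta)^6(3B/\eta)^d$ outcomes, and at most $7^n$ ways to assign $N$ indices to points of $T$.

For one such choice, the $N$ selected coordinates of $Zu_0$ lie within Euclidean distance $3\eta\sqrt n$ of the assigned values. For a fixed choice, bounding the normal density by its maximum shows that this has probability at most $(9e\eta^2n/N)^{N/2}\le(K\eta)^N$. This proves (9). Now take $B=3$, $N=\lceil(1+\delta)d\rceil$ and $\eta$ small. If this $N$ exceeds $n$, there is nothing to prove.

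(d) Fix a set $I_0$ of $d$ indices. Let $s_1,\dots,s_d$ be the singular values of the corresponding square submatrix of $Z/\sqrt d$, and put $\phi(s)=\min\{1,(2-s/(8\delta))_+\}$. By the quarter-circle law (Marchenko and Pastur, 1967),

$$E\,\frac1d\sum_j\phi(s_j)\to\int_0^2\phi(s)\frac{\sqrt{4-s^2}}{\pi}\,ds\ge\frac{8\sqrt3}{\pi}\delta>4.4\,\delta.$$

By Mirsky's inequality for singular values, $d^{-1}\sum\phi(s_j)$ is a $1/(8\delta d)$-Lipschitz function of $Z$, as in Guionnet and Zeitouni (2000). It therefore exceeds $4\delta$ except with probability at most $e^{-c'd^2}$, where $c'>0$ depends on $\delta$. A union bound over at most $2^n$ sets shows that, for every $I_0$, at least $4\delta d$ of the $s_j$ are at most $16\delta$.

Given $I$, write $I\subset I_0\cup I_1$, where $I_1$ has at most $\delta d$ elements. Take the span of the right singular vectors for those small singular values. Impose the conditions $\bar Z\cdot v=0$ and $(Zv)_i=0$ for $i\in I_1$. The remaining subspace has dimension at least $3\delta d-1\ge2\delta d$ and has the required property. □

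The lower bound on the modified MAD needs $h-d$ to be of order $n$. Suppose that $\tau n\le d\le(1-\tau)n$ and $h\le d+o(n)$, and take a unit $u$ orthogonal to $d-1$ rows of $Y$. Setting $o(n)$ further bounded coordinates of $Yu$ to zero produces at least $h+1$ zeros. By (b), some $v$ with $|v|=o(1)$ then has $\mathrm{MAD}^{(k)}(Y(u+v))=o(1)$.

## 4 A Superexponential Probability Inequality for Centered Projections

Ordinary concentration is too weak for a union bound over all directions $\omega$. The next result gives a stronger one-sided bound for centered data. For a partition of $\{1,\dots,n\}$ into blocks, let $\Pi$ be the orthogonal projection of $\mathbb R^n$ that subtracts from each coordinate the mean of its block.

**Theorem 6** *Let $G$ be an $n\times p$ standard Gaussian matrix with $\tau n/2\le p\le n$. Let $F:\mathbb R^n\to\mathbb R$ be invariant under permutations within blocks and satisfy $|F(z)-F(y)|\le n^{-1}\sum_i|z_i-y_i|$. Put*

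$$M(G)=\min_{|v|=1}F(\Pi Gv).$$

*For every $\varepsilon>0$ and $R>0$ there is $n_0$, depending only on $\tau$, $\varepsilon$ and $R$, such that*

$$P(M>EM+\varepsilon)\le e^{-Rn},\qquad n\ge n_0.$$

**Proof of Theorem 6.** Assume $\varepsilon\le1$, and put $\sigma=\varepsilon/16$ and $\beta=\sigma^{-1}\log(6/\sigma)$. Let $F_\sigma$ be the convolution of $F$ with $N(0,\sigma^2I_n)$. It has the same invariance, and

$$|F_\sigma-F|\le\sigma,\qquad|\partial_iF_\sigma|\le1/n,\qquad|\partial_i\partial_{i'}F_\sigma|\le1/(n\sigma).$$

Let $\pi_G$ be the probability measure on the unit sphere with density proportional to $e^{H(v)}$, where $H(v)=-\beta nF_\sigma(\Pi Gv)$.

*Step 1: differential inequalities.* For $0\le\rho<1$, let $G^\rho=\rho G+\sqrt{1-\rho^2}\,G'$, with $G'$ an independent copy of $G$. Given these matrices, draw $v$ from $\pi_G$ and $\tilde v$ from $\pi_{G^\rho}$ independently. For $j\ge1$, define

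$$\varphi_j(\rho)=E(v\cdot\tilde v)^{2j}=E\langle\Psi(G),\Psi(G^\rho)\rangle,\qquad\Psi(G)=\int v^{\otimes2j}\,\pi_G(dv).$$

We show that

$$\varphi_j'(\rho)\le Cn\,\varphi_{j+1}(\rho), \tag{10}$$

with $C\ge1$ depending only on $\varepsilon$.

The function $\Psi$ and its first two derivatives are bounded. Let $\psi_\alpha$ be its coefficients in an orthonormal Hermite basis, and let $\nabla_i$ be the gradient with respect to row $i$. Then

$$\varphi_j(\rho)=\sum_\alpha\rho^{|\alpha|}|\psi_\alpha|^2,\qquad\varphi_j'(\rho)=\sum_iE\langle\nabla_i\Psi(G),\nabla_i\Psi(G^\rho)\rangle. \tag{11}$$

Adding one vector to all rows of a block leaves $\Pi G$ unchanged, so the gradients $\nabla_i\Psi$ sum to zero over each block. The contribution to $\varphi_j'$ of a block of size $b$ therefore equals

$$\frac2b\sum_{i<i'}E\langle\nabla_w\Psi(G),\nabla_w\Psi(G^\rho)\rangle.$$

Here the sum is over pairs in the block, $w$ is the difference of rows $i$ and $i'$ divided by $\sqrt2$, and $\nabla_w=(\nabla_i-\nabla_{i'})/\sqrt2$. The weights $2/b$, summed over all pairs and blocks, total at most $n$. It suffices to bound each expectation by $C\varphi_{j+1}(\rho)$.

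Fix a pair. As independent Gaussian coordinates, use $w$, the sum of the two rows divided by $\sqrt2$, and the other rows. Replacing $w$ by $-w$ interchanges the two rows and leaves $\Psi$ unchanged. Hence each Hermite term of $\Psi$ in these coordinates has even total degree $s=s(\alpha)$ in $w$. For even $s$ we have $s\le s(s-1)$, so

$$\begin{aligned}
E\langle\nabla_w\Psi(G),\nabla_w\Psi(G^\rho)\rangle&=\sum_{\alpha:\,s\ge2} s\,\rho^{|\alpha|-1}|\psi_\alpha|^2\\
&\le\sum_{\alpha:\,s\ge2} s(s-1)\rho^{|\alpha|-2}|\psi_\alpha|^2=E\langle\nabla_w^2\Psi(G),\nabla_w^2\Psi(G^\rho)\rangle.
\end{aligned} \tag{12}$$

Let $v^1,v^2,v^3$ be independent draws from $\pi_G$, and write $H_a=H(v^a)$. Differentiating twice shows that $\nabla_w^2\Psi(G)$ is the conditional expectation, given $G$, of

$$(v^1)^{\otimes2j}\otimes\big[\nabla_w^2H_1-\nabla_w^2H_2+(\nabla_wH_1-\nabla_wH_2)\otimes(\nabla_wH_1+\nabla_wH_2-2\nabla_wH_3)\big].$$

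The projection $\Pi$ fixes the difference of the $i$th and $i'$th coordinate vectors. Hence $\nabla_wH(v)$ is a scalar multiple of $v$, and $\nabla_w^2H(v)$ is a scalar multiple of $v\otimes v$. The scalars are bounded in modulus by $\sqrt2\beta$ and $2\beta/\sigma$.

With corresponding draws $\tilde v^a$ from $\pi_{G^\rho}$, the right side of (12) is thus at most a constant depending on $\varepsilon$ times

$$\sum_{a,a',b,b'\le3}E\big[(v^1\cdot\tilde v^1)^{2j}\,|v^a\cdot\tilde v^{a'}|\,|v^b\cdot\tilde v^{b'}|\big].$$

All the inner products here have the same unconditional law. By Hölder's inequality each term is at most $\varphi_{j+1}(\rho)$, which proves (10).

*Step 2: decorrelation.* This step follows Chatterjee (2009). At $\rho=0$ the vectors $v$ and $\tilde v$ are independent, and they are uniform by rotational invariance. Thus $\varphi_j(0)\le j!\,(2/p)^j$.

Integrate (10) repeatedly. Since $\varphi_j\le1$, the remainder after $j$ steps is at most $(Cn\rho)^j/j!$, which tends to zero as $j\to\infty$. At $\rho_0=\tau/(8C)$ we get

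$$\varphi_1(\rho_0)\le\sum_{j\ge0}\frac{(Cn\rho_0)^j}{j!}\varphi_{j+1}(0)\le\frac2p\sum_{j\ge0}(j+1)2^{-j}=\frac8p.$$

By (11), $\varphi_1$ is a power series whose coefficients are nonnegative and sum to at most one. Hölder's inequality gives $\varphi_1(\rho_0^x)\le(8/p)^x$ for $0<x\le1$. Hence $\varphi_1(\rho)\to0$ for each fixed $\rho<1$, uniformly in $F$ and in the partition.

*Step 3: many nearly orthogonal directions.* Fix an integer $q$ and put $\rho=1-\sigma^2/18$. Given $G$, let $G_1,\dots,G_q$ be independent copies of $G^\rho$, and draw $v^a$ from $\pi_{G_a}$ independently. For $a\ne b$, we have $E(v^a\cdot v^b)^2=\varphi_1(\rho^2)\to0$. So the matrix with columns $v^1,\dots,v^q$ has operator norm at most 2 with probability tending to one.

Also with probability tending to one, for all $a$,

$$\|G_a\|_{\rm op}\le3\sqrt n,\qquad\|G_a-G\|_{\rm op}\le\sigma\sqrt n,\qquad M(G_a)\le EM+\sigma.$$

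Then $v\mapsto F_\sigma(\Pi G_av)$ is 3-Lipschitz. A spherical cap of radius $\sigma$ has uniform measure at least $(\sigma/3)^p$. Consequently, the $\pi_{G_a}$-probability that this function exceeds its minimum by more than $4\sigma$ is at most $e^{-\beta n\sigma}(3/\sigma)^p\le2^{-n}$. Thus, with probability tending to one,

$$F(\Pi Gv^a)\le F(\Pi G_av^a)+\sigma\le M(G_a)+7\sigma\le EM+\varepsilon/2,\qquad a=1,\dots,q.$$

*Step 4: concentration.* Let $M_q(G)$ be the minimum of $q^{-1}\sum_aF(\Pi Gv^a)$ over all $p\times q$ matrices with unit columns $v^a$ and operator norm at most 2. Then $M_q\ge M$. By Step 3, the median of $M_q$ is at most $EM+\varepsilon/2$ for large $n$.

For any such columns and any $n\times p$ matrix $A$,

$$q^{-1}\sum_a\|Av^a\|\le2(qn)^{-1/2}\|A\|_{\rm F},$$

where $\|A\|_{\rm F}$ is the Frobenius norm. So $M_q$ is $2(qn)^{-1/2}$-Lipschitz, and

$$P(M>EM+\varepsilon)\le P(M_q>EM+\varepsilon)\le\exp(-qn\varepsilon^2/32).$$

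Take $q\ge32R/\varepsilon^2$. □

## 5 Tilting of Projections

**Proof of Proposition 3.** We may assume that $\varepsilon$ is small in terms of $\tau$, and it suffices to prove (7) with $K\varepsilon$ in place of $\varepsilon$.

Let $\mathcal A$ be the set of vectors that fit some pattern in $\mathcal P$. It is nonempty and invariant under permutations of coordinates. We measure distance from $\mathcal A$ in the translation invariant metric

$$D(z,y)=\Big(\frac1n\sum_i\min\{(z_i-y_i)^2,1\}\Big)^{1/2}.$$

It satisfies $D(z,y)\le\|z-y\|$ and $D(z,y)^2\le n^{-1}\sum_i|z_i-y_i|$.

Apply Lemma 5 with $\delta=\varepsilon^2$, obtaining $\eta$ and an event $\Omega$. Put $J=\lceil9/\varepsilon^2\rceil$ and

$$B_1=9/\varepsilon,\qquad t_j=\varepsilon^5\eta/B_j^2,\qquad B_{j+1}=3/(\varepsilon t_j),\qquad1\le j\le J.$$

The $B_j$ increase and the $t_j$ decrease. Let $L=\lfloor2B_J/\varepsilon\rfloor+1$. Choose $c\le(\varepsilon t_J)^2/4$ so small that $P(\Omega^c)\le e^{-2cn}$. These constants depend only on $\tau$ and $\varepsilon$. All limits below are uniform over the other data of the problem.

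*Step 1: choice of a scale.* Fix $g\in\mathbb R^n$ with mean zero and $\|g\|\le3$. It will later be $Y\omega$. For some $j\le J$, the part of $g$ with $B_j<|g_i|\le B_{j+1}$ has $\|\cdot\|$-norm at most $\varepsilon$. Take the first such $j$ and put $t=t_j$.

At most $\varepsilon^2t^2n$ coordinates of $g$ exceed $B_{j+1}$ in modulus. So the vector $g^\circ$ with coordinates $g_i\mathbf 1(|g_i|\le B_j)$ satisfies $D(tg,tg^\circ)\le2\varepsilon t$. Its mean has modulus at most $9/B_j\le\varepsilon$.

Round the coordinates of $g^\circ$ toward zero to multiples of $\varepsilon$, and then subtract the mean. The resulting vector $\hat g$ has mean zero, takes at most $L$ values, and satisfies

$$\|\hat g\|\le3,\qquad\max_i|\hat g_i|\le2B_j,\qquad D(tg,t\hat g)\le5\varepsilon t. \tag{13}$$

Take the level sets of $\hat g$ as blocks, with associated projection $\Pi$. For an $n\times p$ standard Gaussian matrix $G$, define

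$$\Delta_p=\min_{|v|=1}D(\Pi Gv+t\hat g,\mathcal A).$$

*Step 2: a perturbation of small cost.* We prove that

$$P(\Delta_d\le K\varepsilon t)\ge e^{-cn}/4. \tag{14}$$

Independently of $Z$, let $\xi$ have independent coordinates drawn from the empirical distribution of $\hat g$. Change as few coordinates as possible to match the frequencies of $\hat g$, making the choice uniformly at random. The result $\tilde g$ is a uniformly random rearrangement of $\hat g$. The expected number of changes is at most $L\sqrt n$.

Let $\tilde\Pi$ correspond to the level sets of $\tilde g$. By permutation invariance, $\Delta_d$ has the same law as

$$\min_{|v|=1}D(\tilde\Pi Zv+t\tilde g,\mathcal A). \tag{15}$$

By (6), with probability at least $e^{-cn}/2$, the event $\Omega$ occurs and $z=Yu\in\mathcal A$ for some unit $u$. Fix such $Z$ and $u$. It suffices to show that (15) is then at most $K\varepsilon t$ with conditional probability at least $1/2$.

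Let $T$ be the set of finite endpoints of the intervals of a pattern in $\mathcal P$ that $z$ fits, and put

$$I=\{i:\mathrm{dist}(z_i,T)\le\eta\}.$$

By Lemma 5(c,d), there is a subspace $V$ of dimension $\lceil\delta d\rceil$, orthogonal to $u$, on which $\|1_IYw\|\le16\varepsilon^2|w|$. Let $Q$ be the orthogonal projection of $\mathbb R^n$ onto $YV$. It annihilates constant vectors, and its rank is $\lambda n$ with $\lambda\ge\tau\varepsilon^2$. Define $y$ and $w$ by

$$y=\lambda^{-1}Q\xi=Yw,\qquad w\in V.$$

The $\xi_i$ are centered, with variance at most 9 and modulus at most $2B_j$. The rows of $Q$ have norm at most one. Hence $E\|y\|^2\le9/\lambda$ and $Ey_i^4\le3(2B_j)^4/\lambda^4$. By Markov's inequality and Lemma 5(a), with probability at least $3/4$,

$$\|y\|\le K/\varepsilon,\qquad|w|\le K/\varepsilon,\qquad\Big(\frac1n\sum_iy_i^4\Big)^{1/2}\le KB_j^2/\varepsilon^4. \tag{16}$$

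Let $y'$ agree with $y$ at the indices $i\notin I$ with $t|y_i|\le\eta$, and vanish elsewhere. Adding $ty'$ to $z$ moves no coordinate into or out of any interval of the pattern. Thus $z+ty'\in\mathcal A$. Under (16),

$$D(z+ty,\mathcal A)\le t\|y-y'\|\le t\Big[16\varepsilon^2|w|+\frac t\eta\Big(\frac1n\sum_iy_i^4\Big)^{1/2}\Big]\le K\varepsilon t. \tag{17}$$

Next we compute the block means of $z+ty$. Let $x$ be a value of $\hat g$, with relative frequency $f_x$, and let $\chi_i=\mathbf 1(\xi_i=x)$. Since $z$ and $Q\xi$ have mean zero, $\chi_i$ may be replaced by $\chi_i-f_x$ in inner products with them. Independence of the $\xi_i$ then gives

$$E(\chi\cdot z)=0,\qquad\mathrm{Var}(\chi\cdot z)\le9n,$$

$$E(\chi\cdot Q\xi)=\lambda nf_xx,\qquad\mathrm{Var}(\chi\cdot Q\xi)\le18\|Q\|_{\rm F}^2\le18n.$$

Hence $n^{-1}\chi\cdot(z+ty)=tf_xx+o_P(1)$. Replacing $\chi$ by the indicator of $\{i:\tilde g_i=x\}$ changes this by $o_P(1)$, by the Cauchy–Schwarz inequality. Summing the absolute errors over at most $L$ values of $x$, we obtain

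$$\frac1n\sum_i\Big|\big[(I_n-\tilde\Pi)(z+ty)-t\tilde g\big]_i\Big|=o_P(1).$$

Put $v=u+tw$. Then $z+ty=Yv$ and $\tilde\Pi Yv=\tilde\Pi Zv$. The last display therefore gives

$$D(\tilde\Pi Zv+t\tilde g,\ z+ty)=o_P(1). \tag{18}$$

Finally, $w$ is orthogonal to $u$. Under (16), $0\le|v|-1\le t^2|w|^2\le K\varepsilon t$. Replacing $v$ by $v/|v|$ thus changes $\tilde\Pi Zv$ by at most $K\varepsilon t$ in the norm $\|\cdot\|$. Together with (17), (18) and $t\ge t_J$, this proves (14).

*Step 3: amplification.* The variable $\Delta_d$ is an $n^{-1/2}$-Lipschitz function of $G$. It falls below its mean by $\varepsilon t$ or more with probability at most $e^{-2cn}$. By (14), $E\Delta_d\le K\varepsilon t$.

Put $p=d-1-L$. Multiply the $n\times d$ matrix $G$ on the right by an independent uniform orthogonal matrix. This preserves its law and makes a minimizing vector uniform on the sphere. Deleting the last $L+1$ coordinates of that vector and normalizing moves it by $o_P(1)$. Since $D\le1$ and $\|G\|_{\rm op}\le3\sqrt n$ with probability tending to one, we get $E\Delta_p\le E\Delta_d+o(1)$. As $\mathrm{Var}\,\Delta_p\le1/n$, it follows that $E\Delta_p^2\le K\varepsilon^2t^2$.

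The function $F(z)=\frac12D(z+t\hat g,\mathcal A)^2$ is invariant under permutations within blocks. It satisfies the Lipschitz condition of Theorem 6, because $x\mapsto\frac12\min\{x^2,1\}$ is 1-Lipschitz. Apply that theorem with deviation $(\varepsilon t_J)^2$ and $R=1+\log(12/t_J)$. For large $n$, uniformly in $g$,

$$P(\Delta_p>K\varepsilon t)\le e^{-Rn}. \tag{19}$$

*Step 4: all directions.* Fix a unit vector $\omega$, and condition on $g=Y\omega$, supposing that $\|g\|\le3$. This determines $t$, $\hat g$ and $\Pi$.

The restriction $Z'$ of $Z$ to $\omega^\perp$ is still standard Gaussian. The matrix $(I_n-\Pi)Z'$ has rank at most $L$ and is independent of $\Pi Z'$. Condition on it too, and choose a $p$-dimensional subspace of its kernel. On that subspace $Yv=\Pi Z'v$, and this linear map has the law of $\Pi G$. By (19) and (13), except with probability at most $e^{-Rn}$, there is a unit $v\perp\omega$ with

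$$D(Y(v+t\omega),\mathcal A)\le K\varepsilon t.$$

Take a union bound over a $(t_J/4)$-net of directions, which has at most $(12/t_J)^d$ points. On $\Omega$, outside an event of probability at most $e^{-n}$, every unit $\omega$ then admits $t\in[t_J,t_1]$ and $u$ such that

$$|u|\le2,\qquad u\cdot\omega\ge t/2,\qquad D(Yu,\mathcal A)\le K\varepsilon t. \tag{20}$$

Indeed, the vector $u$ obtained for the nearest point of the net has these properties.

*Step 5: restoring the counts.* Work on this event, and fix $\omega$, $t$ and $u$ as in (20). Choose $z^0\in\mathcal A$ with $D(Yu,z^0)\le K\varepsilon t$, a pattern in $\mathcal P$ that $z^0$ fits, and a common point $\nu\in[-1/\tau,1/\tau]$ of its intervals.

At most $K\varepsilon^2t^2n$ coordinates of $z^0$ differ from those of $Yu$ by more than one. Replace them by the coordinates of $Yu$, obtaining $z^1$. Then $\|z^1-Yu\|\le K\varepsilon t$ and $\|z^1\|\le7$.

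Suppose that fewer than $N_l+cn$ coordinates of $z^1$ lie in $C_l$. The shortfall, rounded up, is at most $K\varepsilon^2t^2n\le\tau n/4$. At least $\tau n/2$ coordinates lie outside $C_l$, and at least $\tau n/4$ of these have modulus at most $14/\sqrt\tau$. Select enough of the latter to cover the shortfall.

Do this for each $l$, and reset all selected coordinates to $\nu$. No count decreases, since $\nu$ lies in all three intervals. The resulting vector $z^2$ has at least $N_l+cn$ coordinates in each $C_l$, and $\|z^2-Yu\|\le K\varepsilon t$.

Lemma 5(b), applied to $z^2-Yu$, gives $v$ with

$$|v|\le K\varepsilon t,\qquad\max_i|(Y(u+v))_i-z^2_i|\le K\varepsilon t.$$

For small $\varepsilon$ we have $(u+v)\cdot\omega\ge t/4$. Thus $u+v$ satisfies (7) with $4K\varepsilon$ in place of $\varepsilon$. The exceptional probability is at most $e^{-2cn}+e^{-n}\le e^{-cn}$. □

## 6 Full Efficiency and Joint Asymptotic Normality

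We now consider the uncontaminated sample. Under (3), the denominators in (1) are almost surely all positive, because no hyperplane contains $h$ observations. Each kind of median then forms a nonempty compact convex set. Let $\hat\theta$ be the centroid of either set, taken within its affine hull. This choice is affine equivariant.

**Theorem 7** *Consider normal samples satisfying (3), and let $n\to\infty$. For all large $n$, $\hat\theta$ is unbiased and*

$$\mathrm{Cov}(\hat\theta)=(1+\kappa_n)\,\Sigma/n,$$

*where $\kappa_n\ge0$ does not depend on $(\mu,\Sigma)$ and $\kappa_n\to0$. Further, for fixed $q$ and any nonrandom $q\times d$ matrices $A_n$ with $A_n\Sigma A_n^T=I_q$,*

$$n^{1/2}A_n(\hat\theta-\bar X)\xrightarrow{p}0,\qquad n^{1/2}A_n(\hat\theta-\mu)\xrightarrow{d}N(0,I_q).$$

**Corollary 8** *Under the conditions of Theorem 7, $E\|\hat\theta-\mu\|_\Sigma^2=(1+o(1))\,d/n$. Thus $\hat\theta$ asymptotically attains the minimax risk $d/n$ of the problem with $\Sigma$ known. Also, for nonrandom vectors $a_n\ne0$ and the sample covariance matrix $\hat\Sigma$,*

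$$\frac{n^{1/2}\,a_n\cdot(\hat\theta-\mu)}{(a_n^T\hat\Sigma a_n)^{1/2}}\xrightarrow{d}N(0,1).$$

**Proof of Corollary 8.** The risk is the trace of $\Sigma^{-1}\mathrm{Cov}(\hat\theta)$. The limit law follows from Theorem 7 and Slutsky's theorem, since $a_n^T\hat\Sigma a_n/a_n^T\Sigma a_n$ is distributed as $\chi^2_{n-1}/(n-1)$. □

**Proof of Theorem 7.** By equivariance,

$$\Sigma^{-1/2}(\hat\theta-\mu)=\bar Z+\hat\theta(Y).$$

The two terms are independent. The second is spherically symmetric, because the law of $Y$ is invariant under rotations of $\mathbb R^d$. When its second moment is finite, it therefore has mean zero and covariance matrix $(\kappa_n/n)I_d$, where

$$\kappa_n=(n/d)\,E|\hat\theta(Y)|^2.$$

Then $E|n^{1/2}A_n(\hat\theta-\bar X)|^2=q\kappa_n$, while $n^{1/2}A_n(\bar X-\mu)$ is exactly $N(0,I_q)$. All the assertions thus follow once we show that $E|\hat\theta(Y)|^2\to0$.

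Put $b=\|Z\|_{\rm op}/\sqrt n$. Its moments of each fixed order are bounded in $n$. A halfspace median lies in the convex hull of the data, so in that case $|\hat\theta(Y)|\le b\sqrt n$.

For the projection median, let $s=\min_{|u|=1}\mathrm{MAD}^{(k)}(Yu)$. The first argument in the proof of Proposition 2 bounds $|\mathrm{Med}(Yu)|$ and $\mathrm{MAD}^{(k)}(Yu)$ by $Kb$ for all unit $u$. So (8) gives

$$|\hat\theta(Y)|\le Kb+Kb^2/s.$$

Apply (9) with $N=h$ and $\eta=B^{-K_1}$, where $K_1$ is large in terms of $\tau$. Since $h-d\ge\tau n$, this yields

$$P(s\le B^{-K_1})\le B^{-n}+e^{-(B-2)^2n/2},\qquad B\ge3.$$

Hence $Es^{-8}$ is bounded for large $n$.

For both medians, therefore, $E|\hat\theta(Y)|^4\le Kn^2$. By Theorem 1 and the Cauchy–Schwarz inequality, for every $r>0$ there is $c>0$ such that

$$E|\hat\theta(Y)|^2\le r^2+Kn\,e^{-cn/2}$$

for all large $n$. Let $n\to\infty$ and then $r\to0$. □

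## References

[1] Adrover, J. and Yohai, V. (2002). Projection estimates of multivariate location. *Annals of Statistics* **30** 1760–1781.

[2] Bai, Z.-D. and He, X. (1999). Asymptotic distributions of the maximal depth estimators for regression and multivariate location. *Annals of Statistics* **27** 1616–1637.

[3] Bickel, P. J., Kur, G. and Nadler, B. (2018). Projection pursuit in high dimensions. *Proceedings of the National Academy of Sciences U.S.A.* **115** 9151–9156.

[4] Brown, B. M. (1983). Statistical uses of the spatial median. *Journal of the Royal Statistical Society, Series B* **45** 25–30.

[5] Chatterjee, S. (2009). Disorder chaos and multiple valleys in spin glasses. arXiv:0907.3381.

[6] Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Annals of Statistics* **46** 1932–1960.

[7] Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, pp. 317–366. North-Holland, Amsterdam.

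[8] Depersin, J. and Lecué, G. (2023). On the robustness to adversarial corruption and to heavy-tailed data of the Stahel–Donoho median of means. *Information and Inference* **12** 814–850.

[9] Donoho, D. L. and Gasko, M. (1992). Breakdown properties of location estimates based on halfspace depth and projected outlyingness. *Annals of Statistics* **20** 1803–1827.

[10] El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proceedings of the National Academy of Sciences U.S.A.* **110** 14557–14562.

[11] Franz, S., Parisi, G., Urbani, P. and Zamponi, F. (2015). Universal spectrum of normal modes in low-temperature glasses. *Proceedings of the National Academy of Sciences U.S.A.* **112** 14539–14544.

[12] Gather, U. and Hilker, T. (1997). A note on Tyler's modification of the MAD for the Stahel–Donoho estimator. *Annals of Statistics* **25** 2024–2026.

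[13] Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics **1317**, pp. 84–106. Springer, Berlin.

[14] Guionnet, A. and Zeitouni, O. (2000). Concentration of the spectral measure for large matrices. *Electronic Communications in Probability* **5** 119–136.

[15] Huang, B. and Sellke, M. (2023). A constructive proof of the spherical Parisi formula. arXiv:2311.15495.

[16] Kashin, B. S. (1977). Diameters of some finite-dimensional sets and classes of smooth functions. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya* **41** 334–351.

[17] Marchenko, V. A. and Pastur, L. A. (1967). Distribution of eigenvalues for some sets of random matrices. *Mathematics of the USSR-Sbornik* **1** 457–483.

[18] Massé, J.-C. (2002). Asymptotics for the Tukey median. *Journal of Multivariate Analysis* **81** 286–300.

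[19] Minsker, S. and Shen, Y. (2024). Improved performance guarantees for Tukey's median. arXiv:2410.00219.

[20] Rocke, D. M. (1996). Robustness properties of S-estimators of multivariate location and shape in high dimension. *Annals of Statistics* **24** 1327–1345.

[21] Serfling, R. and Mazumder, S. (2009). Exponential probability inequality and convergence results for the median absolute deviation and its modifications. *Statistics and Probability Letters* **79** 1767–1773.

[22] Subag, E. (2018). Free energy landscapes in spherical spin glasses. arXiv:1804.10576.

[23] Tukey, J. W. (1975). Mathematics and the picturing of data. In *Proceedings of the International Congress of Mathematicians, Vancouver*, Vol. 2, pp. 523–531.

[24] Tyler, D. E. (1994). Finite sample breakdown points of projection based multivariate location and scatter statistics. *Annals of Statistics* **22** 1024–1044.

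[25] Zuo, Y. (2003). Projection-based depth functions and associated medians. *Annals of Statistics* **31** 1460–1490.
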